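\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,bm,setspace}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bu}{\bm{u}}\newcommand{\bU}{\bm{U}}
\newcommand{\bw}{\bm{w}}\newcommand{\bW}{\bm{W}}
\newcommand{\bt}{\bm{t}}\newcommand{\bz}{\bm{z}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\E}{\mathbb{E}}\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\epf}{\hfill$\square$\par\medskip}

\begin{document}
\title{Exact Computation of the Conditional Kolmogorov--Smirnov
Dependence Measure: Nearly Linear Time up to Four Smoothed Variables}
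\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\onehalfspacing

\begin{abstract}
The conditional Kolmogorov--Smirnov dependence measure of Mei, Ouyang and
Yang (2025) averages $n$ maxima, each over $n$ thresholds, and is currently
computed at quadratic cost. We ask how much of this cost is necessary. Suppose
that $d$ variables are smoothed with bandwidth $h$ and a continuous piecewise
polynomial kernel. We give an algorithm that returns the exact statistic on
every data set. On a random sample, under boundedness conditions that involve
no smoothness, its expected cost is $n(nh^d)^{\max\{0,\,1/2-2/d\}}$ up to
logarithmic factors. The cost is therefore nearly linear with a continuous
response and up to three conditioning variables, and with a binary treatment
and up to four. For the Epanechnikov kernel, both the threshold $d=4$ and the
exponent above it are optimal among combinatorial algorithms, under the
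combinatorial clique hypothesis. Under the hyperclique hypothesis, no
algorithm of any kind can lower the exponent $1/2-2/d$ below $1/2-4/d$.

\medskip\noindent{\small\emph{JEL classification}: C14, C55, C63}
\end{abstract}

\section{Introduction}

Measures of conditional dependence are the basic input to model-free variable
screening. A screening procedure in the tradition of \citet{FanLv} evaluates
one such measure for every candidate covariate, so the cost of a single
evaluation often decides which measure is used. The rank-based coefficient of
\citet{AC} costs $O(n\log n)$. The conditional distance correlation of
\citet{Wang} costs $O(n^3)$. Building on \citet{MaiZou}, \citet{MOY} introduce
a measure $\hat\rho$ based on the Kolmogorov--Smirnov (KS) distance, and compute
it at cost $O(n^2)$. In their simulations it recovers relevant covariates much
more often than the rank-based method. They recommend it as a compromise
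between speed and power for samples of moderate size.

We ask whether that compromise is needed. Can the same number $\hat\rho$ be
obtained at essentially the cost of the rank-based coefficient? We insist on
the exact value. The ranking of covariates is then unchanged, no approximation
tolerance has to be chosen, and every statistical property of $\hat\rho$
carries over.

To fix ideas, let $X$ be a candidate covariate, $Y$ a response, and $\bW$ a
vector of $q$ conditioning variables. The statistic estimates the distribution
function of $X$ given $(Y,\bW)$ by smoothing over $d=q+1$ variables. At each
observation $(Y_i,\bW_i)$ it takes the KS distance to the estimate at
$(y^*,\bW_i)$, where $y^*$ is a reference value, and it averages these
distances. A kernel window holds about $m=nh^d$ observations. With a compactly
supported kernel one may scan only these, which lowers the cost from $n^2$ to
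about $nm$. For a scalar $\bW$ and the usual second-order bandwidth this is
still $n^{5/3}$.

Our first result is an exact algorithm with expected cost
\[
n\,m^{\gamma},\qquad \gamma=\max\Bigl\{0,\ \frac12-\frac2d\Bigr\},
\]
up to logarithmic factors. This is nearly linear whenever $q\le3$, which is the
range for which \citet[Section 2.5]{MOY} formulate their procedure. The bound
holds whether or not $X$ is relevant. It does not require the population KS
distance to have a unique or well-separated maximizer.

Two facts explain the exponent. The first is that sampling noise helps. Each
KS distance is the maximum of a path of partial sums, and over a block of
$\ell$ consecutive observations this path fluctuates by about $\sqrt\ell$
steps. We show that, whatever the drift of the path, only a few blocks come
within $\sqrt\ell$ steps of its maximum. A search can therefore discard almost
every block once it knows each block maximum to relative accuracy
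$\ell^{-1/2}$. The second fact is that a block maximum, viewed as a function of
the evaluation point, is nearly convex after a quadratic is added. A convex
function of $d$ variables can be stored to accuracy $\epsilon$ in
$\epsilon^{-d/2}$ numbers. A block thus needs a table of size $\ell^{d/4}$,
which is no larger than the block itself precisely when $d\le4$.

Our second result shows that this threshold belongs to the problem. We encode a
graph in two coupled random samples whose statistics coincide exactly unless
the graph contains a clique. Any polynomial improvement on $nm^\gamma$ for
$d>4$ would then give a polynomial improvement on exhaustive search for
cliques. The only known way to obtain such an improvement is fast matrix
multiplication. A version for hypergraphs gives a weaker bound that applies to
all algorithms. Both lower bounds are conditional on standard hypotheses,
which we state in Section \ref{sec:hyp}.

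Several lines of work are related. \citet{HuoSzekely} compute the
unconditional distance covariance of two scalars exactly in $O(n\log n)$ time,
and \citet{JNP} give fast algorithms for a single multivariate KS distance.
Exact evaluation of polynomial kernel sums through running moments is well
known; see \citet{LangreneWarin}. These methods deliver sums or one maximum,
whereas $\hat\rho$ needs $n$ different maxima. We know of no earlier exact
method for $\hat\rho$ that improves on scanning the kernel windows, and of no
earlier lower bound.

We also draw on ideas from outside statistics. \citet{CHH} and \citet{GVM}
show that the extremum of a Brownian path can be located with few adaptive
evaluations, and \citet{BV} use random perturbations to separate the optimum of
a discrete problem from its competitors. Our Lemma \ref{le:near} is a result of
this kind for weighted empirical processes with arbitrary drift. The storage
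rate $\epsilon^{-d/2}$ goes back to \citet{Dudley}. Data structures attaining
it, and nested searches with inexact evaluations, appear in
\citet{AFM17,AFM18}; Lemma \ref{le:table} is an elementary version suited to
our purpose. Reductions from cliques to geometric problems on worst-case
inputs are given by \citet{Chan} and \citet{BDT}. In our setting the input must
be an i.i.d.\ sample and the output is one noisy average, which is why a
coupling is needed.

Section \ref{sec:alg} states the cost bound and describes the algorithm.
Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:concl}
concludes. Appendix \ref{app:main} proves the theorems, using lemmas that are
stated and proved in Appendix \ref{app:lemmas}.

\par\bigskip\noindent\textbf{Notation.} Vectors are in boldface, $\|\cdot\|$ is
the Euclidean norm, and $\|\cdot\|_\infty$ is the maximum norm. The dimension
$d$ is fixed, $n\ge3$, and $C$ denotes constants that depend only on $d$. We
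write $x=\Ot(y)$ if $|x|\le(B\log n)^Cy$, with $B$ as in Assumption
\ref{A:main}. The \emph{cost} of an algorithm counts arithmetic operations and
comparisons on real numbers, together with ordinary indexing operations. A
randomized algorithm may also draw uniform random numbers.

\section{Exact Computation of the Dependence Measure}\label{sec:alg}

We first define the statistic and state the main result (Section
\ref{sec:stat}). We then reduce the problem to local pieces (Section
\ref{sec:patch}) and describe the search within each piece (Section
\ref{sec:tables}). Section \ref{sec:ps} treats a binary response, and Section
\ref{sec:summary} lists the steps.

\subsection{The Statistic and Its Cost Bound}\label{sec:stat}

The data are $(X_i,\bU_i)$, $i=1,\dots,n$, where $X_i\in\mathbb R$ and
$\bU_i=(Y_i,\bW_i)\in[0,1]^d$. For $\bu=(y,\bw)$ write $\bu^*=(y^*,\bw)$. For a
set $J$ of indices, put
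\[
K_i(\bu)=\prod_{l=1}^dK\Bigl(\frac{U_{il}-u_l}{h}\Bigr),\qquad
S_J(\bu)=\sum_{i\in J}K_i(\bu),\qquad S=S_{\{1,\dots,n\}}.
\]
With $\hat F(x|\bu)=\sum_i\one(X_i\le x)K_i(\bu)/S(\bu)$, taken to be zero if
$S(\bu)=0$, the statistic of \citet{MOY} is
\begin{equation}
\hat\rho=\frac1n\sum_{i=1}^n\hat\Lambda(\bU_i),\qquad
\hat\Lambda(\bu)=\max_{1\le i\le n}\bigl|\hat F(X_i|\bu)-\hat F(X_i|\bu^*)\bigr|.
\end{equation}
Let $m=nh^d$, and let $P_{\bu}$ be the law of $X$ given $\bU=\bu$.

\begin{assumption}\label{A:main}
The following hold for a known $B\ge2$, which may depend on $n$.
\begin{enumerate}
\item[(1)] The kernel $K$ is even and continuous, vanishes outside $[-1,1]$,
and integrates to one. It consists of at most $B$ polynomial pieces of degree
at most $B$, on each of which $|K|,|K'|,|K''|\le B$. Moreover $m\ge1$,
$h\le1/6$, and $y^*\in[3h,1-3h]$ is a constant or a function of
$\bU_1,\dots,\bU_n$.
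\item[(2)] The observations are i.i.d. The density of $\bU$ lies in $[1/B,B]$
on $[0,1]^d$, and $\E S(\bu)\ge m/B$ for all $\bu\in[0,1]^d$.
\item[(3)] The laws $P_{\bu}$ have no atoms, and $P_{\bu}\le BP_{\bu'}$ as
measures whenever $\|\bu-\bu'\|_\infty\le h$.
\end{enumerate}
\end{assumption}

Part (1) admits the Epanechnikov, triangular and biweight kernels and their
higher-order versions, which take negative values. It also allows $y^*$ to be a
sample quantile. Part (2) keeps the denominators away from zero. Its last
condition follows from the density bound when $K\ge0$, after $B$ is multiplied
by $2^d$.

Part (3) is not among the conditions of \citet{MOY}. It says that moving $\bu$
by one bandwidth changes conditional probabilities by a bounded factor. It
involves no derivatives and is compatible with strong dependence between $X$
and $Y$. If $X$ instead takes a bounded number of values, each $\hat\Lambda$ is
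a maximum of a bounded number of terms, and Lemma \ref{le:sums} alone gives
nearly linear cost.

\begin{theorem}\label{th:upper}
Under Assumption \ref{A:main}(1), the procedure of Section \ref{sec:summary}
returns $\hat\Lambda(\bU_1),\dots,\hat\Lambda(\bU_n)$ and $\hat\rho$ exactly on
every data set, at cost $\Ot(n^2)$. If Assumptions \ref{A:main}(2) and (3) also
hold, its expected cost is
\[
\Ot\bigl(n\,m^\gamma\bigr),\qquad\gamma=\max\{0,\ 1/2-2/d\}.
\]
\end{theorem}

The procedure is deterministic, and the expectation is over the sample. The
distributional conditions affect only its speed. Substituting for $\gamma$ and
$h$ gives the following.

\begin{corollary}\label{co:screen}
Suppose that Assumption \ref{A:main} holds for each of $p$ candidate
covariates.
\begin{enumerate}
\item[(1)] If $q\le3$, all $p$ statistics are computed at expected cost
$\Ot(pn)$, for any bandwidth and any kernel order.
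\item[(2)] If $d>4$ and $h$ is of order $n^{-1/(2r+d)}$, as in \citet{MOY}, the
expected cost per covariate is $n^{1+r(d-4)/\{d(2r+d)\}}$ up to factors
$\Ot(1)$. For $r=2$ the exponent is at most $38/35$ in every dimension.
\end{enumerate}
\end{corollary}

\begin{remark}\emph{Because the cost never exceeds $\Ot(n^2)$, the expected
cost bound persists if the law of the whole sample is changed by $O(1/n)$ in
total variation. For example, let $P_{\bu}$ be normal with unit variance and a
fixed Lipschitz mean function, and let $h\log n\le1$. Conditioning each
$P_{\bu}$ on $|X|\le\log n$ is such a change, and it makes Assumption
\ref{A:main}(3) hold.}\end{remark}

\subsection{Reduction to Patches}\label{sec:patch}

Cut $[0,1]^q$ into equal cubes with side between $h/2$ and $h$. Cut the set
$\{y\in[0,1]:|y-y^*|\ge2h\}$ into intervals with length between $h/2$ and $h$.
We call these intervals \emph{far} and give them the scale $\delta=1$. Close to
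$y^*$ the two distribution functions nearly cancel, so we use the \emph{near}
intervals $y^*\pm[\delta h,2\delta h]$ for $\delta=1,1/2,1/4,\dots$, stopping
at the first $\delta\le1/n$.

A \emph{patch} $Q$ is the product of one interval and one cube. There are
$\Ot(h^{-d})$ patches, and they cover every point with $|y-y^*|\ge h/n$. We
write the points of $Q$ as $\bu(\bt)$, $\bt\in[0,1]^d$, by rescaling each
coordinate, and we put $Q^*=\{\bu^*:\bu\in Q\}$.

Each patch comes with two boxes in $[0,1]^d$. For a far patch, $\mathcal B_1$
and $\mathcal B_2$ are the $h$-neighborhoods of $Q$ and $Q^*$ in the maximum
norm. For a near patch, both boxes equal the product of $[y^*-3h,y^*+3h]$ and
the $h$-neighborhood of the cube. All side lengths lie in $[h,6h]$. Let
$G_c=\{i:\bU_i\in\mathcal B_c\}$ for $c=1,2$, and list $G=G_1\cup G_2$ in
increasing order of $X_i$. Only observations in $G$ receive kernel weight on
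$Q\cup Q^*$. For $\bu=\bu(\bt)$ define
\begin{equation}
a_i(\bt)=\frac m\delta\Bigl\{\frac{K_i(\bu)}{S(\bu)}-\frac{K_i(\bu^*)}{S(\bu^*)}\Bigr\},
\qquad Z_J(\bt)=\sum_{i\in J}a_i(\bt).
\end{equation}
Note that $Z_G=0$. In the absence of ties, $(m/\delta)\hat\Lambda(\bu)$ is the
largest value of $|Z_J(\bt)|$ over the nonempty initial segments $J$ of $G$. We
describe how to maximize $Z_J$. The same steps applied to $-a_i$ handle the
other sign.

\subsection{Blocks, Tables and Search}\label{sec:tables}

Let $\kappa=C(\log n)^{2d}$ be the factor in Lemma \ref{le:table}, and let
$A=\Ot(1)$ be the factor in Lemma \ref{le:convex}. Put $\bar d=\max\{d,4\}$,
$b=\lceil2\kappa\rceil+1$, and
\begin{equation}\label{eq:levels}
\ell_j=b^{(\bar d+4)j},\qquad R_j=b^{2j},\qquad
\eta_j=bA\ell_j/R_j^2=Ab^{\bar dj+1},\qquad j=0,\dots,j^*,
\end{equation}
where $j^*$ is the largest $j$ with $b^{2\bar dj}\le m$. The \emph{blocks of
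level $j$} are obtained by cutting the list $G$ into consecutive runs of length
$\ell_j$, the last of which may be shorter. A block of level $j\ge1$ is the
union of at most $b^{\bar d+4}=\Ot(1)$ blocks of level $j-1$, called its
children.

A \emph{slab of level $j$} is a set $\{\bu:kh/R_j\le u_l<(k+1)h/R_j\}$ with $k$
an integer and $1\le l\le d$. Let $A_0=\Ot(1)$ be as in Lemma \ref{le:regular}.
We call the data \emph{regular} if the $X_i$ are distinct and every patch
satisfies two conditions:
\begin{enumerate}
\item[(R1)] $|G|\le A_0m$, and $S\ge m/(4B)$ on $Q\cup Q^*$.
\item[(R2)] For $j\le j^*$, each slab of level $j$ contains at most $A_0m/R_j$
observations of $G$, and at most $A_0\ell_j/R_j$ observations of any block of
level $j$.
\end{enumerate}

For a block $I$ define the block maximum
\[
\Phi_I(\bt)=\max\{Z_J(\bt):J\text{ is a nonempty initial segment of }I\}.
\]
It satisfies the recursion
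\begin{equation}\label{eq:rec}
\Phi_I=\max_{I'\text{ a child of }I}\bigl\{Z_{\{i\in I:\ i\text{ precedes }I'\}}+\Phi_{I'}\bigr\}.
\end{equation}
The sums $Z_J(\bt)$ over runs $J$ can be evaluated exactly at cost $\Ot(1)$
(Lemma \ref{le:sums}). On regular data, $\Phi_I$ is close to a convex function
minus a quadratic (Lemma \ref{le:convex}). Working upward from level zero, we
use (\ref{eq:rec}) to tabulate the Legendre transform of that convex function
on a grid of $O(R_j^d)$ points (Lemma \ref{le:table}). From the table we can
compute, at any $\bt$, a value $\tilde\Phi_I(\bt)$ with
\begin{equation}\label{eq:tol}
|\tilde\Phi_I(\bt)-\Phi_I(\bt)|\le\eta_j .
\end{equation}
At level zero we set $\tilde\Phi_{\{i\}}=a_i$.

The search at a point $\bt$ starts with all blocks of level $j^*$. At level $j$
it gives each current block $I$ the score
$Z_{\{i\in G:\ i\text{ precedes }I\}}(\bt)+\tilde\Phi_I(\bt)$. If $j\ge1$, the
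blocks whose scores are within $2\eta_j$ of the best score \emph{survive}, and
their children become the current blocks. At level zero the best score is
returned. The tables serve only to discard blocks, so their errors do not enter
the answer.

\begin{remark}\label{rem:simple}\emph{A simpler variant uses no tables. Take
$\ell_j=2^j$ for all $2^j\le m$, set $\tilde\Phi_I=0$ above level zero, and let
$\eta_j$ be $\ell_j$ times an upper bound on the $|a_i|$. By (\ref{eq:surv})
below, the expected number of survivors at level $j$ is
$\Ot(\min\{\ell_j,m/\ell_j\})$. This variant is also exact, and its expected
cost is $\Ot(n\sqrt m)$ in every dimension.}\end{remark}

\subsection{Screening for the Propensity Score}\label{sec:ps}

For a binary treatment $D$, \citet{MOY} compare the two treatment arms and do
not smooth over $D$. In our notation, the first factor of $K_i(\bu)$ becomes
$\one(D_i=y)$, and the points compared are $\bu=(1,\bw)$ and $\bu^*=(0,\bw)$.
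The number of smoothed variables is now $d=q\ge1$.

\begin{corollary}\label{co:ps}
Suppose that Assumption \ref{A:main} holds with $m=nh^q$, without the condition
on $y^*$, with densities taken with respect to counting measure in $D$, and
with part (3) imposed within each arm. Then Theorem \ref{th:upper} holds with
$d=q$. In particular, the expected cost is $\Ot(n)$ for $q\le4$.
\end{corollary}

The conditional laws of $X$ in the two arms need not be comparable with each
other.

\subsection{Summary of the Algorithm}\label{sec:summary}

Let $m_0=\Ot(1)$ be as in Lemma \ref{le:regular}.
\begin{enumerate}
\item \textbf{Localize}: Sort the $X_i$, and form the patches and their lists
$G$. Evaluate $\hat\Lambda$ by a direct scan at any observation that lies in no
patch. If $m<m_0$, evaluate it at every other observation by scanning the list
of its patch, return the average, and stop.
\item \textbf{Check}: Apply the regularity test of Lemma \ref{le:regular}. If
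the test rejects, run the quadratic algorithm of \citet[Appendix B]{MOY} and
stop.
\item \textbf{Tabulate}: For each patch and each sign, build the tables at
levels $1,\dots,j^*$.
\item \textbf{Search}: For each $\bU_i$ in a patch, run the search for both
signs. Multiply the larger result by $\delta/m$ to obtain $\hat\Lambda(\bU_i)$.
Return the average over all observations.
\end{enumerate}

The power of $\log n$ in Theorem \ref{th:upper} grows with $d$, and we have not
tried to make it small. The theorem concerns orders of growth. We have not
implemented the procedure and make no claim about the sample size at which it
overtakes a direct scan.

\section{Lower Bounds Beyond Four Smoothed Variables}\label{sec:lower}

We now show that the loss for $d>4$ cannot be avoided, subject to two
hypotheses from fine-grained complexity theory.

\subsection{Reviewing the Clique Hypotheses}\label{sec:hyp}

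An $(s+1)$-uniform hypergraph on $V$ vertices is a collection of
$(s+1)$-element sets of vertices, called edges. The case $s=1$ is an ordinary
graph. A $k$-clique consists of $k$ distinct vertices such that every $s+1$ of
them form an edge. Exhaustive search detects a $k$-clique at cost $O(V^k)$.

For graphs, all known polynomial improvements on this cost use fast matrix
multiplication. The \emph{combinatorial clique hypothesis} asserts that, for
each $k\ge3$ and $\varepsilon>0$, cost $O(V^{k-\varepsilon})$ cannot be
achieved without such algebraic methods; see \citet{ABV}. As usual in that
literature, the word ``combinatorial'' is informal. Our algorithm uses sorting,
range trees, interpolation and interval search, and is combinatorial in the
customary sense. For $s=2$ no polynomial improvement is known by any method.
The \emph{hyperclique hypothesis} of \citet{LVW} asserts that none exists for
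any $k\ge4$. We take both hypotheses for randomized algorithms in the cost
model of this paper.

\subsection{Optimality of the Exponent}

The next theorem is an unconditional reduction.

\begin{theorem}\label{th:lower}
Let $s\in\{1,2\}$, $d>4s$, $\gamma_s=1/2-2s/d$ and $0<\varepsilon<\gamma_s$.
Let $K$ be the Epanechnikov kernel, $y^*=1/4$, and $h=1/\lceil n^\beta\rceil$
for a rational $\beta\in(0,1/d)$. Consider the laws under which $\bU$ is
uniform on $[0,1]^d$ and $X$ has a conditional density on $[0,1]$ with values
in $[1/2,3/2]$. Suppose that an algorithm, given an i.i.d.\ sample from any of
these laws, returns $\hat\rho$ exactly with probability at least $0.9$ and has
expected cost $O(nm^{\gamma_s-\varepsilon})$, uniformly over the laws.

Then, for some $k>s+1$, the existence of a $k$-clique in an $(s+1)$-uniform
hypergraph can be decided with success probability at least $2/3$ at cost
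$O(V^{k-1})$. The decision is made by drawing two samples, calling the
algorithm on each, and comparing the two outputs.
\end{theorem}

These laws satisfy Assumption \ref{A:main} with $B=2^d$ for large $n$, and
$\gamma_1=\gamma$. Under the combinatorial clique hypothesis, the exponent in
Theorem \ref{th:upper} is therefore optimal among combinatorial algorithms for
every $d>4$. For $d\le4$ it is optimal because the data must be read. Under the
hyperclique hypothesis, no algorithm attains an exponent below $1/2-4/d$, so
nearly linear cost is impossible for $d>8$. The bandwidth rate of \citet{MOY}
for this kernel is the case $\beta=1/(4+d)$.

\begin{remark}\emph{Theorem \ref{th:lower} applies to the single number
$\hat\rho$, so it cannot be circumvented by a method that avoids the individual
terms $\hat\Lambda(\bU_i)$. It does not restrict approximate computation. The
laws used in its proof depend on $n$ and oscillate within a bandwidth, so it
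also leaves room for faster exact algorithms under additional smoothness.}
\end{remark}

\section{Conclusion}\label{sec:concl}

The quadratic cost of the conditional KS dependence measure is not intrinsic.
With at most four smoothed variables, its exact value can be found in nearly
linear expected time. In terms of orders of growth, its power in screening is
thus available at the cost of a rank-based coefficient, up to logarithmic
factors. With more than four smoothed variables the cost rises to
$n(nh^d)^{1/2-2/d}$, and this exponent is optimal among combinatorial
algorithms under the combinatorial clique hypothesis. We have not determined
whether fast matrix multiplication can move the exponent from $1/2-2/d$ toward
$1/2-4/d$.

\begin{thebibliography}{99}\small
\bibitem[Abboud et al.(2018)]{ABV} Abboud, A., A. Backurs and V. Vassilevska
Williams (2018). If the current clique algorithms are optimal, so is Valiant's
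parser. \emph{SIAM Journal on Computing} 47.
\bibitem[Arya et al.(2017)]{AFM17} Arya, S., G. D. da Fonseca and D. M. Mount
(2017). Optimal approximate polytope membership. \emph{Proceedings of SODA}.
\bibitem[Arya et al.(2018)]{AFM18} Arya, S., G. D. da Fonseca and D. M. Mount
(2018). Approximate convex intersection detection with applications to width
and Minkowski sums. \emph{Proceedings of ESA}.
\bibitem[Azadkia and Chatterjee(2021)]{AC} Azadkia, M. and S. Chatterjee
(2021). A simple measure of conditional dependence. \emph{Annals of
Statistics} 49.
\bibitem[Backurs et al.(2016)]{BDT} Backurs, A., N. Dikkala and C. Tzamos
(2016). Tight hardness results for maximum weight rectangles.
\emph{Proceedings of ICALP}.
\bibitem[Beier and V\"ocking(2006)]{BV} Beier, R. and B. V\"ocking (2006).
Typical properties of winners and losers in discrete optimization. \emph{SIAM
Journal on Computing} 35.
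\bibitem[Bentley(1980)]{Bentley} Bentley, J. L. (1980). Multidimensional
divide-and-conquer. \emph{Communications of the ACM} 23.
\bibitem[Boucheron et al.(2005)]{BBL} Boucheron, S., O. Bousquet and G. Lugosi
(2005). Theory of classification: a survey of some recent advances.
\emph{ESAIM: Probability and Statistics} 9.
\bibitem[Calvin et al.(2017)]{CHH} Calvin, J. M., M. Hefter and A. Herzwurm
(2017). Adaptive approximation of the minimum of Brownian motion.
\emph{Journal of Complexity} 39.
\bibitem[Chan(2010)]{Chan} Chan, T. M. (2010). A (slightly) faster algorithm
for Klee's measure problem. \emph{Computational Geometry} 43.
\bibitem[Dudley(1974)]{Dudley} Dudley, R. M. (1974). Metric entropy of some
classes of sets with differentiable boundaries. \emph{Journal of Approximation
Theory} 10.
\bibitem[Fan and Lv(2008)]{FanLv} Fan, J. and J. Lv (2008). Sure independence
screening for ultrahigh dimensional feature space. \emph{Journal of the Royal
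Statistical Society, Series B} 70.
\bibitem[Grill et al.(2018)]{GVM} Grill, J.-B., M. Valko and R. Munos (2018).
Optimistic optimization of a Brownian. \emph{Advances in Neural Information
Processing Systems} 31.
\bibitem[Huo and Sz\'ekely(2016)]{HuoSzekely} Huo, X. and G. J. Sz\'ekely
(2016). Fast computing for distance covariance. \emph{Technometrics} 58.
\bibitem[Jacobs et al.(2025)]{JNP} Jacobs, P. M., F. Namjoo and J. M. Phillips
(2025). Efficient and stable multi-dimensional Kolmogorov--Smirnov distance.
arXiv:2504.11299.
\bibitem[Langren\'e and Warin(2019)]{LangreneWarin} Langren\'e, N. and X. Warin
(2019). Fast and stable multivariate kernel density estimation by fast sum
updating. \emph{Journal of Computational and Graphical Statistics} 28.
\bibitem[Lincoln et al.(2018)]{LVW} Lincoln, A., V. Vassilevska Williams and
R. Williams (2018). Tight hardness for shortest cycles and paths in sparse
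graphs. \emph{Proceedings of SODA}.
\bibitem[Mai and Zou(2015)]{MaiZou} Mai, Q. and H. Zou (2015). The fused
Kolmogorov filter: a nonparametric model-free screening method. \emph{Annals of
Statistics} 43.
\bibitem[Mei et al.(2025)]{MOY} Mei, J., F. Ouyang and T. T. Yang (2025).
Dimension reduction for conditional density estimation with applications to
high-dimensional causal inference. arXiv:2507.22312.
\bibitem[Wang et al.(2015)]{Wang} Wang, X., W. Pan, W. Hu, Y. Tian and H. Zhang
(2015). Conditional distance correlation. \emph{Journal of the American
Statistical Association} 110.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\LARGE\textbf{Supplementary Appendix}}\end{center}

\section{Main Proofs}\label{app:main}

\pf{Theorem \ref{th:upper}} Direct scans are exact, so in Parts 1 and 2 we may
assume that the data are regular. Since $\bar d\ge4$ and
$\gamma=(\bar d-4)/(2\bar d)$, the definitions in (\ref{eq:levels}) give, for
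$j\le j^*$,
\begin{equation}\label{eq:arith}
\ell_j\le m,\qquad
\frac{R_j^d}{\ell_j}\le b^{(\bar d-4)j}\le m^\gamma,\qquad
\frac{\eta_j^2}{\ell_j}=(Ab)^2b^{(\bar d-4)j}=\Ot(m^\gamma),\qquad
\frac m{\ell_{j^*}}=\Ot(m^\gamma).
\end{equation}

\noindent\textbf{Part 1: the tables.} We prove (\ref{eq:tol}) by induction on
$j$. It is trivial for $j=0$. Let $I$ have level $j\ge1$. By Lemma
\ref{le:convex}, $\Phi_I/(A\ell_j)$ is within $R_j^{-2}$ of some
$\phi\in\mathcal C$. By (\ref{eq:rec}), Lemma \ref{le:sums} and the induction
hypothesis, $\Phi_I$ can be evaluated at cost $\Ot(1)$ with error at most
$\eta_{j-1}\le A\ell_j/R_j^2$. Hence $\phi$ can be evaluated with error at most
$\epsilon=2R_j^{-2}$, and $1/n\le\epsilon\le1$.

Lemma \ref{le:table} now builds a table at cost $\Ot(R_j^d)$, from which $\phi$
is evaluated at cost $\Ot(1)$ with error at most $2\kappa R_j^{-2}$. Reading
this table does not call the tables of the children. Multiplying by $A\ell_j$
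gives $\tilde\Phi_I$, with error at most
$(2\kappa+1)A\ell_j/R_j^2\le\eta_j$. This proves (\ref{eq:tol}).

A patch has $\Ot(m/\ell_j)$ blocks of level $j$. By (\ref{eq:arith}), all its
tables cost $\Ot(m^{1+\gamma})$. Step 3 therefore costs
$\Ot(h^{-d}m^{1+\gamma})=\Ot(nm^\gamma)$.

\medskip\noindent\textbf{Part 2: exactness.} Fix $\bt$, and let
$Z(x)=\sum_{i\in G}a_i(\bt)\one(X_i\le x)$ and $Z^{\max}=\max_xZ(x)$. Since
$Z_G=0$, the maximum is attained at $X_{i_0}$ for some $i_0\in G$. The score of
a block $I$ of level $j$ is within $\eta_j$ of $\max_{i\in I}Z(X_i)$. Thus no
score exceeds $Z^{\max}+\eta_j$, and the block containing $i_0$ scores at least
$Z^{\max}-\eta_j$. By induction this block survives at every level. Scores at
level zero are exact, so the search returns $Z^{\max}$.

The same inequalities show that every survivor of level $j$ contains an index
$i$ with
\begin{equation}\label{eq:nearmax}
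Z(X_i)\ge Z^{\max}-4\eta_j.
\end{equation}
A search visits each block at most once, so it costs at most $\Ot(n)$. There
are $\Ot(n)$ patches, each with $|G|\le n$. The total cost is therefore
$\Ot(n^2)$ on every data set.

\medskip\noindent\textbf{Part 3: expected cost.} By the last bound, events of
probability $O(n^{-2})$ can be ignored. By Lemma \ref{le:regular}(1), apart
from such an event the lists have total length $\Ot(n)$ and only $\Ot(1)$
observations lie in no patch. The lists are produced by range reporting
\citep{Bentley} and sorting. Steps 1 and 2 then cost $\Ot(n)$, which also
settles the case $m<m_0$. For $m\ge m_0$ the test rejects with probability
$O(n^{-2})$, so only Step 4 remains.

Condition on $\bU_1,\dots,\bU_n$ in the event of Lemma \ref{le:regular}(3).
The $X_i$ are then independent with laws $P_{\bU_i}$, while the patches, the
evaluation points and the weights $a_i$ are fixed. Fix an evaluation point, a
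sign and a level $j$. Let $N_j$ be the number of blocks of level $j$ that
contain an index satisfying (\ref{eq:nearmax}).

For $c=1,2$, let $\nu_c$ be the law $P_{\bu}$ at the center of $\mathcal B_c$.
By Assumption \ref{A:main}(3), $B^{-6}\nu_c\le P_{\bU_i}\le B^6\nu_c$ for
$i\in G_c$. Lemma \ref{le:near} thus applies with $G_0=G_c$, $\eta=4\eta_j$ and
some $A_1=\Ot(1)$. It gives a partition of $\mathbb R$ into at most $n$
intervals. If $M_c$ of them meet the set $\{Z\ge Z^{\max}-4\eta_j\}$, then
$\E M_c\le14$. Each interval of the partition contains on average
$\Ot(\eta_j^2)$ of the $X_i$ with $i\in G_c$. By Chernoff's inequality and a
union bound, the same bound holds for all the actual counts, except with
probability $n^{-2}$.

Two families of $M_1$ and $M_2$ disjoint intervals have at most $M_1+M_2$
nonempty pairwise intersections. The indices satisfying (\ref{eq:nearmax})
therefore lie in at most $M_1+M_2$ runs of the list $G$, each of length
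$\Ot(\eta_j^2)$. On the exceptional event we use $N_j\le n$. Hence
\begin{equation}\label{eq:surv}
\E[N_j\mid\bU_1,\dots,\bU_n]=\Ot(1+\eta_j^2/\ell_j).
\end{equation}
On regular data, the search scores the blocks of level $j^*$ and the children
of at most $N_j$ blocks at each level $j\ge1$. Each score costs $\Ot(1)$. By
(\ref{eq:arith}) and (\ref{eq:surv}), its expected cost is $\Ot(m^\gamma)$.
Summing over the $2n$ searches completes the proof.\epf

\pf{Corollary \ref{co:ps}} Take the cubes in $\bw$ as patches, all far with
$\delta=1$. Let $\mathcal B_1$ and $\mathcal B_2$ be the $h$-neighborhoods of
the cube in the treated and control arms. In Lemmas \ref{le:sums} and
\ref{le:convex}, the factor belonging to $y$ becomes a constant in
$\{0,\pm1\}$. Lemma \ref{le:regular} and Part 3 above use Assumption
\ref{A:main}(3) on one box $\mathcal B_c$ at a time, and so within one arm. The
proof of Theorem \ref{th:upper} therefore applies with
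$\bt\in[0,1]^q$.\epf

\pf{Theorem \ref{th:lower}} In this proof constants may depend on $d$, $\beta$
and $\varepsilon$, and $V\to\infty$. Let $\theta=1-\beta d$, so that
$m\asymp n^\theta$. Choose an integer $a$ so large that
\[
(ad+1)\theta\varepsilon\ge3\qquad\text{and}\qquad
a'\equiv\lfloor(ad+1)\theta\gamma_s\rfloor\ge s+1 .
\]
Put $k=ad+a'$, $n=V^{ad+1}$ and $N=\lceil50hV^a\rceil$. Then
\begin{equation}\label{eq:sizes}
N\asymp(m/V)^{1/d}\to\infty,\qquad V^{a'}=O(m^{\gamma_s}),\qquad
nm^{\gamma_s-\varepsilon}=O(V^{k-1}).
\end{equation}

\noindent\textbf{Part 1: bumps that survive smoothing.} Let
$\psi(v)=c_0v^4(1-v)^4$ on $[0,1]$ and $\psi=0$ elsewhere, with $c_0>0$ so
small that $|\psi'''|\le1$. Put $g(v)=\psi'''(Nv)$. The second distributional
derivative of the Epanechnikov kernel consists of point masses $3/2$ at $\pm1$
and density $-3/2$ on $[-1,1]$. Integrating by parts twice gives
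\[
(K*g)(v)=\frac3{2N^2}\Bigl\{\psi'(N(v+1))+\psi'(N(v-1))
-\frac{\psi(N(v+1))-\psi(N(v-1))}N\Bigr\}.
\]
Hence $K*g=\tau\Psi$, where $\tau\asymp N^{-2}$ and $\max|\Psi|=1$. The
function $\Psi$ is $O(N)$-Lipschitz and vanishes outside the two intervals
$\pm1+(0,1/N)$.

A \emph{label} is an $a$-tuple of vertices. Assign to the $V^a$ labels $\alpha$
distinct locations
\[
c_\alpha=0.8+4hi+hi'/N,\qquad 0\le i<1/(50h),\quad0\le i'<N,
\]
with $i,i'$ integers. Put $g_\alpha(v)=g((v-c_\alpha)/h)$ and
$\Psi_\alpha(v)=\Psi((v-c_\alpha)/h)$. At any $v$, at most one $g_\alpha$ and
at most one $\Psi_\alpha$ is nonzero. For $\bu\in[0,1]^d$, let $\alpha_l(\bu)$
be the label with $\Psi_\alpha(u_l)\ne0$, or a fixed default label if there is
none. Then $\bal(\bu)=(\alpha_1(\bu),\dots,\alpha_d(\bu))$ lists $ad$ vertices.

\medskip\noindent\textbf{Part 2: patterns.} Let $L$ range over the
$H=\binom ds$ subsets of $\{1,\dots,d\}$ of size $s$. A \emph{pattern}
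$\mathcal A$ specifies, for each $L$, a set $\mathcal A_L$ of allowed values of
$\bal_L=(\alpha_l)_{l\in L}$. We say that $\bal$ \emph{matches} $\mathcal A$ if
$\bal_L\in\mathcal A_L$ for all $L$. Define
\[
f_{\mathcal A}(\bu)=\one(y\ge3/4)\sum_L\sum_{\bal_L\in\mathcal A_L}
\prod_{l\in L}g_{\alpha_l}(u_l),\qquad\text{so that }|f_{\mathcal A}|\le H.
\]
For any function $f$, write $\bar f(\bu)=\E[K_1(\bu)f(\bU_1)]/\E K_1(\bu)$,
with $\bU_1$ uniform. The kernel is a product, and for large $V$ the bumps are
more than $2h$ from the boundary. Therefore
\[
\bar f_{\mathcal A}(\bu)=\tau^s\sum_L\one\bigl(\bal_L(\bu)\in\mathcal A_L\bigr)\pi_L(\bu),
\qquad
\pi_L(\bu)=\chi_L(y)\prod_{l\in L}\Psi_{\alpha_l(\bu)}(u_l).
\]
Here $\chi_L=1$ if $1\in L$, and otherwise $\chi_L\in[0,1]$ is the kernel
average of $\one(y\ge3/4)$. The functions $\pi_L$ satisfy $|\pi_L|\le1$ and do
not depend on $\mathcal A$.

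Call $|\bar f(\bu)|/\tau^s$ the \emph{height} of $f$ at $\bu$, and put
$\Pi(\bu)=|\sum_L\pi_L(\bu)|$. The height of $f_{\mathcal A}$ equals $\Pi(\bu)$
if $\bal(\bu)$ matches $\mathcal A$, and it is at most $H-1$ otherwise. We form
a list of functions of three kinds.
\begin{itemize}
\item \emph{Witnesses.} For each $a'$-tuple of vertices $\xi$, include
$f_{\mathcal A}$, where $\bal_L\in\mathcal A_L$ if and only if $(\bal_L,\xi)$
is a clique.
\item \emph{Guards.} Consider each way of placing vertices in $s+1$ of the $ad$
positions so that they do not form an edge, repeated vertices included. Include
$(1+1/(2H))f_{\mathcal A}$, where $\bal_L\in\mathcal A_L$ if and only if
$\bal_L$ is consistent with this placement.
\item \emph{Baseline.} Include $\tau^s(H-1/2)\one(y\ge1/2)$. Its height is
$H-1/2$ for $y\ge1/2+h$.
\end{itemize}
A tuple $\bal$ is a clique if and only if it matches no guard. Any $s+1$
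entries of $(\bal,\xi)$ that include an entry of $\xi$ involve at most $s$
labels. Hence $(\bal,\xi)$ is a $k$-clique if and only if $\bal$ matches the
witness $\xi$ and no guard. The list has $T=O(V^{a'})$ members, each bounded by
$2H$.

\medskip\noindent\textbf{Part 3: two coupled samples.} Cut $[0,1]$ into $T$
equal slots, one for each listed function $f$. Under the first law, the
conditional density of $X$ is $1+f(\bu)/(4H)$ on the left half of the slot of
$f$, and $1-f(\bu)/(4H)$ on its right half. The second law is the same, except
that every witness function is replaced by zero. Both laws belong to the class
in the theorem.

We generate both samples from common random numbers. For each $i$, draw
$\bU_i$, a uniformly chosen slot, a uniform variable that selects the half, and
a uniform position within the half. Each sample is i.i.d.\ from its law. The
two values of $X_i$ always lie in the same slot, and they are equal unless that
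slot is a witness slot and $Y_i\ge3/4$. Evaluating a listed function takes $d$
binary searches and $O(1)$ edge lookups, so the sampling costs $O(n\log n)$.

Let $\bar F(x|\bu)$ be the kernel average of the conditional distribution
function. On the slot of $f$, the function $\bar F(x|\bu)-x$ is a tent with peak
$\bar f(\bu)/(8HT)$. Also $\bar F(x|\bu^*)=x$, since all listed functions
vanish for $y<1/2$. Apply Bernstein's inequality on a grid of polynomial size,
and extend by monotonicity in $x$ and Lipschitz continuity in $\bu$. This gives
$\sup_{x,\bu}|\hat F-\bar F|=O(\sqrt{\log n/m})$ in both samples, with
probability tending to one uniformly over hypergraphs. By (\ref{eq:sizes}),
\[
\sigma\equiv\frac{\tau^s}{8HT}\gtrsim(m/V)^{-2s/d}m^{-\gamma_s}
=V^{2s/d}m^{-1/2}\gg\sqrt{\log n/m}.
\]
Consequently, uniformly over slots and $\bu$, the maximum of
$|\hat F(x|\bu)-\hat F(x|\bu^*)|$ over a slot equals
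$\sigma\{\text{height}+o(1)\}$. We work on this event.

\medskip\noindent\textbf{Part 4: the comparison.} Let $\hat\Lambda^{(1)}$ and
$\hat\Lambda^{(2)}$ refer to the two samples. If $y<3/4-h$, the windows at
$\bu$ and $\bu^*$ contain identical data, so
$\hat\Lambda^{(1)}(\bu)=\hat\Lambda^{(2)}(\bu)$.

Now let $y\ge3/4-h$. The two paths $x\mapsto\hat F(x|\bu)-\hat F(x|\bu^*)$
agree exactly outside the witness slots. In the second sample the witness slots
have height zero and are beaten by the baseline. Therefore
$\hat\Lambda^{(1)}(\bu)\ge\hat\Lambda^{(2)}(\bu)$, with strict inequality if
and only if some witness slot beats all guard and baseline slots in the first
sample.

Suppose that there is no $k$-clique, and consider a witness at $\bu$. If its
height is at most $H-3/4$, the baseline exceeds it by at least $1/4$. Otherwise
it is matched, and $\Pi(\bu)>H-3/4$. Some guard must then be matched too, and
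that guard exceeds the witness by $\Pi(\bu)/(2H)\ge1/4$. Thus
$\hat\Lambda^{(1)}=\hat\Lambda^{(2)}$ everywhere, and
$\hat\rho^{(1)}=\hat\rho^{(2)}$.

Suppose instead that $(\bal,\xi)$ is a $k$-clique. Let $v_0$ maximize $|\Psi|$.
At the point with $u_l=c_{\alpha_l}+hv_0$ for all $l$, every $\pi_L$ equals
$\Psi(v_0)^s$, so $\Pi=H$. Since $\Psi$ is $O(N)$-Lipschitz, we have
$\bal(\bu)=\bal$ and $\Pi(\bu)\ge H-1/4$ on a box with volume of order
$(h/N)^d\asymp V/n$. This box contains some $\bU_i$ with probability tending to
one. There the witness $\xi$ has height at least $H-1/4$. The baseline has
height $H-1/2$, and each guard has height at most
$(1+1/(2H))(H-1)\le H-1/2$. Hence $\hat\rho^{(1)}>\hat\rho^{(2)}$.

We report a clique if and only if the two outputs differ, and we stop either
call once it exceeds one hundred times the bound on its expected cost. The
error probability is at most $0.22+o(1)$. The total cost is $O(V^{k-1})$ by
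(\ref{eq:sizes}).\epf

\section{Technical Lemmas}\label{app:lemmas}

Lemma \ref{le:sums} is a standard consequence of range searching. Lemma
\ref{le:regular} shows that random samples are regular. Lemmas \ref{le:convex}
and \ref{le:table} justify the tables, and Lemma \ref{le:near} controls the
number of surviving blocks. Assumption \ref{A:main}(1) is in force throughout.

Let $\mathcal C$ be the class of $1$-Lipschitz functions $\phi$ on $[0,1]^d$
for which $\phi(\bt)+\|\bt\|^2/2$ is convex. It is closed under finite maxima.
On a patch, write $\dot K_i=\{K_i(\bu)-K_i(\bu^*)\}/\delta$ and
$\dot S_J=\sum_{i\in J}\dot K_i$. Since $K$ is bounded and Lipschitz,
$\dot K_i=\Ot(1)$. Direct calculation gives
\begin{equation}\label{eq:Z}
Z_J=\frac m{S(\bu)}\Bigl\{\dot S_J-\frac{\dot S_G}{S(\bu^*)}\,S_J(\bu^*)\Bigr\}.
\end{equation}

\begin{lemma}\label{le:sums}
After preprocessing at cost $\Ot(|G|)$, the sum $S_J(\bu)$ can be computed
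exactly at cost $\Ot(1)$, for any $\bu$ and any run $J$ of consecutive elements
of $G$. The same holds for $Z_J(\bt)$.
\end{lemma}

\begin{lemma}\label{le:regular}
There are $A_0=\Ot(1)$ and $m_0=\Ot(1)$, depending only on $d$, $B$ and $n$,
and a test of cost $\Ot(n+\sum_Q|G|)$ that accepts only regular data. Under
Assumption \ref{A:main}, each of the following events has probability
$1-O(n^{-2})$.
\begin{enumerate}
\item[(1)] Every patch has $|G|\le A_0m$, and $\Ot(1)$ observations lie in no
patch.
\item[(2)] If $m\ge m_0$, the test accepts.
\item[(3)] If $m\ge m_0$, then for every patch, every $\bt$ and $c=1,2$, the
set $G_c$ is nonempty, $\max_i|a_i(\bt)|=\Ot(1)$, and
$|G_c|=\Ot(\sum_{i\in G_c}|a_i(\bt)|)$.
\end{enumerate}
The event in (3) depends only on $\bU_1,\dots,\bU_n$.
\end{lemma}

\begin{lemma}\label{le:convex}
There is $A=\Ot(1)$ with $A\ge1$, depending only on $d$, $B$ and $n$, such that
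the following holds on regular data. For every block $I$ of level $j\le j^*$,
and for either sign of the weights, $\Phi_I/(A\ell_j)$ is uniformly within
$R_j^{-2}$ of a member of $\mathcal C$.
\end{lemma}

\begin{lemma}\label{le:table}
Let $\phi\in\mathcal C$ and $1/n\le\epsilon\le1$. Suppose that $\phi$ can be
evaluated at any point with error at most $\epsilon$, at cost $\Ot(1)$. Then a
table can be built at cost $\Ot(\epsilon^{-d/2})$ such that, from the table
alone, $\phi$ can be evaluated at any point at cost $\Ot(1)$ with error at most
$\kappa\epsilon$, where $\kappa=C(\log n)^{2d}$.
\end{lemma}

\begin{lemma}\label{le:near}
Let $Z(x)=\sum_{i\in G}a_i\one(X_i\le x)$, where $G$ is finite, the $a_i$ are
constants, and the $X_i$ are independent with laws $P_i$. Let
$A_1\ge\max\{3,\log n\}$ and $\eta\ge1$. Suppose that a subset $G_0$ of size
$n_0\in[1,n]$ and a law $\nu$ without atoms satisfy
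\[
\nu/A_1\le P_i\le A_1\nu\ \text{ and }\ |a_i|\le A_1\ \text{ for }i\in G_0,
\qquad\sum_{i\in G_0}|a_i|\ge n_0/A_1 .
\]
Put $\mu=A_1^{20}\eta^2$. Then there is a nonrandom partition of $\mathbb R$
into at most $n$ intervals, each of $\nu$-mass at most $2\mu/n_0$, such that
the expected number of intervals meeting $\{x:Z(x)\ge\max Z-\eta\}$ is at most
$14$.
\end{lemma}

\pf{Lemma \ref{le:sums}} For fixed $\bu$, the kernel window splits into at most
$B^d$ boxes. On each of them $K_i(\bu)$ is a polynomial in $\bU_i$ with at most
$(B+1)^d$ monomials, whose coefficients can be computed at cost $\Ot(1)$. Thus
$S_J(\bu)$ is a linear combination of $\Ot(1)$ sums of fixed monomials over
axis-parallel boxes in the coordinates $(\text{rank of }i,\bU_i)$. A range tree
on $M$ weighted points in $\mathbb R^{d+1}$ is built at cost
$O(M\log^{d+1}M)$ and returns the total weight in any such box at cost
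$O(\log^{d+1}M)$ \citep{Bentley}. Use one tree for each monomial. The claim for
$Z_J$ follows from (\ref{eq:Z}), because $S=S_G$ on $Q\cup Q^*$.\epf

\pf{Lemma \ref{le:regular}} The test checks for ties, and verifies the counts
in (R1) and (R2), by sorting. If $|G|\le A_0m$, then $S(\bu)$ and $S(\bu^*)$
are $\Ot(m)$-Lipschitz in $\bt$. The test then verifies that both are at least
$m/(2B)$ on a grid of $\Ot(1)$ values of $\bt$, fine enough to imply the bound
$m/(4B)$ everywhere. It therefore accepts only regular data and has the stated
cost.

\medskip\noindent\textbf{Part 1: counts.} Axis-parallel boxes in
$\mathbb R^{d+1}$ form a Vapnik--Chervonenkis class. The relative deviation
inequalities for such classes \citep[Theorem 5.1]{BBL} imply the following with
probability at least $1-n^{-2}$: for every box, the number of observations in
it and the mean of that number are each at most twice the other plus
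$C\log n$. Since $n\Pr(\bU\in\mathcal B_c)\le6^dBm$, and the strip
$|y-y^*|<h/n$ has probability at most $B/n$, this gives (1).

A block of level $j$ consists of the elements of $G$ with $X_i$ in some
interval $E$. Hence $n\Pr(X\in E,\bU\in\mathcal B_c)\le2\ell_j+C\log n$. The
product of the density of $\bU$ and $P_{\bu}(E)$ varies by a factor of at most
$B^8$ on $\mathcal B_c$. A slab of level $j$ occupies at most a fraction
$1/R_j$ of the volume of $\mathcal B_c$. So the number of observations of the
block in the slab and in $\mathcal B_c$ is at most
\[
2B^8(2\ell_j+C\log n)/R_j+C\log n=\Ot(\ell_j/R_j),
\]
where we used $R_j\le\ell_j$. Taking $E=\mathbb R$ and using $R_j\le m$ gives
the bound for $G$ in the same way. Thus (R2) holds for a suitable $A_0$. Ties
have probability zero.

\medskip\noindent\textbf{Part 2: denominators.} The sum $S(\bu)$ has i.i.d.\
terms that are $\Ot(1)$ and are nonzero with probability $\Ot(h^d)$. We take
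$m_0\ge B$, so that $B\le n$ and the terms are $n^C$-Lipschitz in $\bu$.
Bernstein's inequality on a grid of size $n^C$ gives
$\sup_{\bu}|S(\bu)-\E S(\bu)|=\Ot(\sqrt m)$ with probability at least
$1-n^{-2}$. For a large enough $m_0=\Ot(1)$, it follows that $S\ge m/(2B)$
everywhere. This proves (2).

\medskip\noindent\textbf{Part 3: weights.} On the events above, (\ref{eq:Z})
gives
\[
a_i=\frac m{S(\bu)}\bigl\{\dot K_i-\lambda K_i(\bu^*)\bigr\},\qquad
\lambda=\dot S_G/S(\bu^*)=\Ot(1),
\]
so $a_i=\Ot(1)$. Since $|G|=\Ot(m)$, it remains to prove that
$m=\Ot(\sum_{G_c}|a_i|)$. On a far patch, $K_i(\bu)K_i(\bu^*)=0$ for every $i$.
Each set of normalized kernel weights sums to one, so $\sum_{G_c}|a_i|\ge m$.

On a near patch, let $e=(y-y^*)/h$, so that $\delta\le|e|\le2\delta$. For a
fixed $\lambda$, the function
$\varphi(v)=\{K(v-e)-K(v)\}/\delta-\lambda K(v)$ is supported in $[-3,3]$ and
satisfies $\int v\varphi(v)\,dv=e/\delta$. Hence $\int|\varphi|\ge1/3$. The
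interval $[y^*-3h,y^*+3h]$ lies in $[0,1]$. In each coordinate of $\bw$, at
least one half of the kernel window lies in $[0,1]$, and
$\int_0^1|K|\ge1/2$. For fixed $(\bu,y^*,\lambda,\delta)$ we conclude that
\[
\E\sum_i|\dot K_i-\lambda K_i(\bu^*)|\ge\frac m{3\cdot2^qB}.
\]
The terms of this sum are $\Ot(1)$, are nonzero with probability $\Ot(h^d)$,
and are $n^C$-Lipschitz in $(\bu,y^*,\lambda)$, because $\delta\ge1/(2n)$. As
in Part 2, the sum is within $\Ot(\sqrt m)$ of its mean with probability at
least $1-n^{-2}$, uniformly over these parameters and the $O(\log n)$ values of
$\delta$. The bound thus applies to the data-dependent $\lambda$ and $y^*$.
Enlarging $m_0$ and using $S(\bu)=\Ot(m)$ proves (3).\epf

\pf{Lemma \ref{le:convex}} Write $\ell=\ell_j$ and $R=R_j$, and let
$J\subseteq I$. As functions of $\bt$, each of $S_J(\bu)$, $S_J(\bu^*)$ and
$\dot S_J$ has the form
\begin{equation}\label{eq:form}
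\sum_{i\in J}\prod_{l=1}^d\varphi_{il}(t_l).
\end{equation}
The factors extend to $t_l\in[-1,2]$ by their defining formulas. They are
continuous and piecewise polynomial, and
$|\varphi_{il}|,|\varphi_{il}'|,|\varphi_{il}''|\le3B$ on each piece. For the
first factor of $\dot S_J$ on a near patch, this uses $|y-y^*|\le3\delta h$ and
$|dy/dt_1|=\delta h$.

Since $|du_l/dt_l|\le h$, the observations for which $\varphi_{il}$ has a knot
within $1/R$ of a given $t_l$ lie in $O(B)$ slabs of level $j$. By (R2), there
are $\Ot(\ell/R)$ of them in $J$.

Let $\bar\varphi_{il}$ be the convolution of $\varphi_{il}$ with a fixed smooth
even probability density, rescaled to $[-1/R,1/R]$. Then
$|\bar\varphi_{il}|,|\bar\varphi_{il}'|\le3B$ on $[0,1]$. At a point with no
knot within $1/R$, we have $|\bar\varphi_{il}-\varphi_{il}|\le CB/R^2$ and
$|\bar\varphi_{il}''|\le3B$. At every point, the same two quantities are at
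most $CB/R$ and $CBR$. Replace each factor in (\ref{eq:form}) by its smoothed
version, and sum these bounds over $i$. It follows that (\ref{eq:form}),
divided by $\ell$, is within $\Ot(R^{-2})$ of a function with $C^2$ norm
$\Ot(1)$. By (R1) and (R2), the same holds for the three sums over $G$,
divided by $m$.

By (\ref{eq:Z}), $Z_J/\ell=x_1/x_4-x_2x_3/(x_4x_5)$, where
\[
(x_1,\dots,x_5)=\bigl(\dot S_J/\ell,\ S_J(\bu^*)/\ell,\ \dot S_G/m,\
S_G(\bu)/m,\ S_G(\bu^*)/m\bigr).
\]
Since $x_4,x_5\ge1/(4B)$, we may replace the reciprocal by a function on
$\mathbb R$ that agrees with it on $[1/(4B),\infty)$ and has $C^2$ norm
$O(B^3)$. Now substitute the five smoothed functions. This shows that, for a
suitable $A=\Ot(1)$, the function $Z_J/\ell$ is within $AR^{-2}$ of a function
whose gradient and Hessian have norm at most $A$. After division by $A$, that
function and its negative belong to $\mathcal C$. Taking the maximum over the
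initial segments $J$ of $I$ proves the lemma.\epf

\pf{Lemma \ref{le:table}}

\noindent\textbf{Part 1: minimization with inexact values.} Let $f$ be convex
and $6$-Lipschitz on an interval of length at most $6$, and suppose that its
values are available with error at most $e\ge1/n$. Evaluate $f$ at the
trisection points $v_1<v_2$. If the reported value at $v_1$ is no larger than
that at $v_2$, discard the right third. Otherwise discard the left third.

In the first case $f(v_2)-f(v_1)\ge-2e$, so convexity gives $f\ge f(v_2)-2e$ on
the discarded third. The second case is symmetric. Each step thus raises the
minimum over the retained interval by at most $2e$. After
$k=\lceil\log_{3/2}(36n)\rceil$ steps, $f$ varies by at most $e$ on that
interval. One more evaluation gives $\min f$ with error at most $(2k+2)e$.

Minimizing over one coordinate preserves convexity and Lipschitz bounds in the
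others. Nesting the search therefore finds the minimum of a convex function that
is $6$-Lipschitz in each coordinate, on a cube of side at most $6$. It uses
$(2k+1)^d$ evaluations and has error at most $(2k+2)^de$.

\medskip\noindent\textbf{Part 2: the table.} Put
$\Gamma(\bt)=\phi(\bt)+\|\bt\|^2$ and
$\Gamma^*(\bz)=\max_{\bt\in[0,1]^d}\{\bz'\bt-\Gamma(\bt)\}$. The function
$\Gamma$ is strongly convex with modulus one. Hence $\Gamma^*$ is convex, and
its gradient is $1$-Lipschitz with values in $[0,1]^d$. Also, $\Gamma$ is
$3$-Lipschitz in each coordinate, so it has a subgradient in $[-3,3]^d$ at
every point. It follows that
\begin{equation}\label{eq:dual}
\Gamma(\bt)=\max_{\bz\in[-3,3]^d}\{\bz'\bt-\Gamma^*(\bz)\}.
\end{equation}

Use Part 1 to compute $\Gamma^*$, with error at most $(2k+2)^d\epsilon$, on a
grid in $[-3,3]^d$ with mesh at most $\sqrt\epsilon$ and $O(\epsilon^{-d/2})$
points. These values form the table. Multilinear interpolation takes convex
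combinations of the values at the corners of a grid cell and reproduces affine
functions. Because the gradient of $\Gamma^*$ is $1$-Lipschitz, interpolation
gives $\Gamma^*$ on all of $[-3,3]^d$ with error at most
$\{(2k+2)^d+d\}\epsilon$. A second application of Part 1, to (\ref{eq:dual}),
gives $\Gamma(\bt)$ and hence $\phi(\bt)$ with error at most
$(2k+2)^d\{(2k+2)^d+d\}\epsilon\le\kappa\epsilon$.\epf

\pf{Lemma \ref{le:near}} If $n_0<2\mu$, take the trivial partition. Otherwise
cut $\mathbb R$ into $N=\lfloor n_0/\mu\rfloor$ consecutive intervals
$E_1,\dots,E_N$, each of $\nu$-mass $1/N\in[\mu/n_0,2\mu/n_0]$. For $1<k<N$,
let $\mathcal E_k$ be the event
\[
\sup_{x\in E_k}Z(x)>\sup_{x\notin E_{k-1}\cup E_k\cup E_{k+1}}Z(x).
\]
The events $\mathcal E_k$ and $\mathcal E_{k'}$ are incompatible when
$|k-k'|\ge2$, so $\sum_k\Pr(\mathcal E_k)\le2$. We show that a small change in
the law of the sample turns a near-maximum in $E_k$ into the event
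$\mathcal E_k$.

\medskip\noindent\textbf{Part 1: raising the path on $E_k$.} Fix $k$ and put
$\pi=1/(A_1^3\sqrt\mu)$. If $a_i\ge0$, call $E_{k+1}$ the source of $i$ and
$E_{k-1}$ its destination. If $a_i<0$, reverse the two roles. Independently for
each $i\in G_0$ whose $X_i$ lies in its source, with probability $\pi$ redraw
$X_i$ from $P_i$ conditioned on its destination. Let $Z'$ be the resulting
path. Then $Z'=Z$ outside $E_{k-1}\cup E_k\cup E_{k+1}$. On $E_k$ we have
$Z'=Z+\Delta$, where $\Delta$ is the sum of $|a_i|$ over the redrawn indices.

At least $n_0/(2A_1^2)$ indices in $G_0$ have $|a_i|\ge1/(2A_1)$. Each is
redrawn independently with probability at least $\pi/(A_1N)$. The number of
them that are redrawn thus has mean at least $\pi\mu/(2A_1^3)=A_1^4\eta/2$. By
Chernoff's inequality, this number is at least $A_1^4\eta/4$, except with
probability $\exp(-A_1^4/16)\le1/n$. In that case
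$\Delta\ge A_1^3\eta/8>\eta$. Therefore
\begin{equation}\label{eq:couple}
\Pr\Bigl(\sup_{E_k}Z\ge\max Z-\eta\Bigr)\le\frac1n+{\Pr}'(\mathcal E_k),
\end{equation}
where $\Pr'$ is the law of the modified sample.

\medskip\noindent\textbf{Part 2: the likelihood ratio.} The density of $\Pr'$
with respect to $\Pr$ is $\mathcal L=\prod_{i\in G_0}\{1+\zeta_i(X_i)\}$. Here
$\zeta_i=-\pi$ on the source,
$\zeta_i=\pi P_i(\text{source})/P_i(\text{destination})$ on the destination,
and $\zeta_i=0$ elsewhere. Thus
\[
\E\zeta_i=0,\qquad A_1|\zeta_i|\le\pi A_1^3\le1,\qquad
\E\zeta_i^2\le2\pi^2A_1^3/N .
\]
Using $1+x\le e^x$, and $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
\[
\E\mathcal L^{A_1}\le\prod_{i\in G_0}\bigl(1+A_1^2\E\zeta_i^2\bigr)
\le\exp(4\pi^2A_1^5\mu)=e^{4/A_1}.
\]
H\"older's inequality now gives
$\Pr'(\mathcal E_k)\le2\Pr(\mathcal E_k)^{1-1/A_1}$. A second application, with
$N\le n\le e^{A_1}$, gives
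\[
\sum_k\Pr(\mathcal E_k)^{1-1/A_1}
\le N^{1/A_1}\Bigl\{\sum_k\Pr(\mathcal E_k)\Bigr\}^{1-1/A_1}\le2e .
\]
Sum (\ref{eq:couple}) over $1<k<N$ and add the two end intervals. The expected
number of intervals meeting $\{Z\ge\max Z-\eta\}$ is at most $3+4e<14$.\epf

\end{document}
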